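\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\OG}{\mathrm{O}(n)}
\newcommand{\SL}{\mathrm{SL}^\pm(n,\R)}
\newcommand{\Cost}{{\mathcal C}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}

\title{Spike Processes, Gaussian Noise, and the\\ Least Statistically-Dependent Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized spike process consists of one Gaussian spike at a random
position among $n$. Saito proved that its kurtosis-maximizing basis (KMB) is
the standard basis among orthonormal bases, and does not exist among
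volume-preserving ones. The KMB served as a substitute for the least
statistically-dependent basis (LSDB), which he expected to be the standard
basis in both cases. We determine the LSDB itself. Since the process has no
density, we observe it in white Gaussian noise of an arbitrary level $\sigma>0$.

We prove that the standard basis is the unique LSDB, among both orthonormal and
volume-preserving bases and for every $\sigma$, in two situations: 1) the
amplitude is Gaussian and $n\geq2$; 2) the amplitude has \emph{any} nonzero
symmetric law with a finite logarithmic moment, and $n\geq n_0$. Here $n_0$ is
an absolute constant, independent of the amplitude law and of $\sigma$. The
first result extends to all random patterns of spikes that distinguish the
coordinates, and the second to $k$ spikes when $n/k$ is an integer at least
$n_0$. The second result fails for $2\leq n\leq4$, and fails in every dimension
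$n\geq2$ without symmetry. It rests on a new entropy power inequality, with a
remainder term, for random variables that exclude one another.
\end{abstract}

\section{Introduction}
This paper takes up a problem left open by Saito \cite{Saito}, who compared the
\emph{best sparsifying basis} (BSB) with the \emph{least
statistically-dependent basis} (LSDB) for a single randomly placed spike of
standard normal amplitude. He found the BSB among the orthonormal
transformations $\OG$ and among the volume-preserving transformations $\SL$.
For statistical dependence, he replaced entropy by the fourth cumulant. The
resulting \emph{kurtosis-maximizing basis} (KMB) is the standard basis in $\OG$
and does not exist in $\SL$. He conjectured that the LSDB in $\OG$ is the
standard basis, and expected the same in $\SL$.

The interest of the question comes from experiments on natural images, where
sparsity and independence lead to similar bases; see the account in
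\cite{Saito}. If the data have independent coordinates in some basis, it is
clear that the independence criterion selects that basis. A spike process is a
test case of the opposite kind: when one coordinate is active, all the others
vanish. Does the independence criterion still find the sparse coordinates, and
does the answer depend on the amplitude being Gaussian?

We show that it does find them, at every positive noise level, and that in high
dimension the symmetry of the amplitude is enough
(Theorems~\ref{thm:O} and~\ref{thm:SL}). For Gaussian amplitudes the proof is a
short adaptation of an argument of Eskenazis, Nayar, and Tkocz \cite{ENT} and
Eskenazis and Gavalakis \cite{EG}. That argument is specific to Gaussian scale
mixtures, and its conclusion is false for the amplitude $\pm1$ in low
dimensions. Our main contribution is Theorem~\ref{thm:epi}, an entropy power
inequality for mutually exclusive random variables that holds uniformly over
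all symmetric amplitudes, whether discrete, multimodal, or heavy-tailed.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:cost} defines the
costs and explains why noise is added. Section~\ref{sec:rev} reviews earlier
work. Section~\ref{sec:main} contains our results and their proofs, apart from
one lemma proved in Appendix~\ref{app}. Section~\ref{sec:disc} discusses what
remains open.

\section{Notations and Terminology}
\label{sec:not}
Throughout, $n\geq2$, logarithms are natural, and $\bX\in\R^n$ is a random
vector with $E\log(1+|\bX|)<\infty$. We write $\bZ$ and $Z$ for a standard
normal vector and scalar, independent of everything else, and put
$\bX^\sigma=\bX+\sigma\bZ$. A random variable $U$ is \emph{symmetric} if $-U$
has the same law. Differential entropy is denoted by $H$, and
$h(t)=-t\log t-(1-t)\log(1-t)$. We also use the mutual information
\[
J(U)=I(U;U+Z)=H(U+Z)-H(Z).
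\]
See \cite{CT} for the basic properties of these quantities.

A basis is an invertible matrix $B=(b_{ij})$, and the coordinates of $\bX$ in it
are $B^{-1}\bX$. The group $\SL$ consists of the matrices of determinant
$\pm1$. We call $B$ \emph{the standard basis} if its columns are multiples of
$\be_1,\dots,\be_n$ in some order. Uniqueness is understood in this sense; in
$\OG$ it means uniqueness up to permutations and signs.

Let $\gamma$ be the standard normal measure on $\R$. All integrals below are
with respect to $\gamma$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. For
probability densities $f,g$ relative to $\gamma$, let
\[
D(f\|g)=\int f\log\frac fg,\qquad \rho(f,g)=\|\sqrt f-\sqrt g\|.
\]
Recall that $\rho(f,g)^2\leq D(f\|g)$ and $\int|f-g|\leq2\rho(f,g)$. Finally,
$\eta(x)=x^2-1$ is the second Hermite polynomial, and
\[
P_r\varphi(x)=E\varphi(\sqrt r\,x+\sqrt{1-r}\,Z),\qquad 0<r\leq1,
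\]
is the Ornstein--Uhlenbeck operator. It is self-adjoint on $L^2(\gamma)$, and
$P_r\eta=r\eta$.

\section{Sparsity, Statistical Independence, and Noise}
\label{sec:cost}
The BSB minimizes $E\|B^{-1}\bX\|_p^p$, where $0\leq p\leq1$. The KMB maximizes
the sum of the fourth cumulants of the coordinates. The LSDB minimizes the sum
of their entropies.

The last definition needs care for the generalized spike process. If $B^{-1}$
has a zero entry, then one coordinate has an atom, and its differential entropy
can only be assigned the value $-\infty$. Read literally, the standard basis is
thus a minimizer, but it ties with every basis whose inverse has a zero entry.
We therefore use the cost
\begin{equation}
\label{eq:cost}
\Cost_\sigma(B)=\sum_{j=1}^nH\bigl((B^{-1}\bX^\sigma)_j\bigr),\qquad\sigma>0,
\end{equation}
and call its minimizer the \emph{LSDB at noise level $\sigma$}. Our moment
assumption makes this cost finite. On $\SL$ it equals the mutual information
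among the coordinates of $B^{-1}\bX^\sigma$ plus the constant $H(\bX^\sigma)$.
Rescaling the basis vectors within $\SL$ does not change it. Our theorems hold
for all $\sigma>0$, so no particular noise level has to be chosen.

\section{Review of Previous Results}
\label{sec:rev}
\subsection{Best Bases for Spike Processes}
For one spike of constant amplitude, B\'enichou and Saito \cite{BS} proved that
the BSB is the standard basis in $\OG$ and in $\SL$. A random amplitude $V$ only
multiplies that cost by $E|V|^p$. Using discrete entropy and no noise, they also
showed that the standard basis is an LSDB in $\OG$ when $n\geq5$. For the
Gaussian amplitude, the results quoted in the introduction are Theorems 5.5,
5.7, 5.8 and Conjecture 5.6 in the arXiv version of \cite{Saito}.

The sparsity criterion has since been studied in much greater generality; for
instance, Hu and Huang \cite{HH} prove global identifiability for an $\ell^1$
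and determinant criterion. On the entropy side, Caiafa \cite{Cai} studies local
extrema for certain dependent sources. Local information does not settle our
question, since entropy can have spurious local minima even for independent
sources \cite{VPV}.

\subsection{Entropy of Weighted Sums}
The inequality we need is
\begin{equation}
\label{eq:lieb}
H(\ba^T\bY)\geq\sum_{i=1}^na_i^2H(Y_i),\qquad|\ba|=1.
\end{equation}
For independent $Y_i$ this is Lieb's form \cite{Lieb} of the Shannon--Stam
entropy power inequality, valid whenever the entropies involved are finite (see
\cite{MMX}). For independent Gaussian scale mixtures, the left side is even
concave in $(a_1^2,\dots,a_n^2)$ \cite{EG}, which refines a result of \cite{ENT}.

Versions for dependent variables impose conditions on Gaussian perturbations of
$\bY$, use conditional entropies, or contain a correction for the dependence
\cite{Tak,Joh,Rio,MMR}. For vectors invariant under coordinate sign changes,
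Hao and Jog \cite{HJ} proved $H(\sum_iY_i/\sqrt n)\geq H(\bY)/n$. This bound
cannot identify the LSDB, because $H(\bY)<\sum_iH(Y_i)$ for dependent
coordinates. We know of no earlier proof of \eqref{eq:lieb} for noisy spike
processes.

We shall also use Gross's logarithmic Sobolev inequality \cite{Gross}: for
$v\geq0$ with $v,v'\in L^2(\gamma)$,
\begin{equation}
\label{eq:lsi}
\int v^2\log\frac{v}{\|v\|}\leq\|v'\|^2.
\end{equation}

\section{Spike Processes with General Amplitudes}
\label{sec:main}
Let $V$ be a random variable with $P(V\neq0)>0$ and $E\log(1+|V|)<\infty$. The
\emph{$k$-spike process with amplitude $V$} chooses a uniformly random set of
$k$ positions, fills them with independent copies of $V$, and is zero
elsewhere. The generalized spike process is the case where $k=1$ and $V$ is
standard normal.

\subsection{Marginal Entropies for Gaussian Amplitudes}
Call $\bX$ \emph{conditionally Gaussian} if $X_i=\sqrt{T_i}\,G_i$, where the
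$G_i$ are independent standard normal variables and $(T_1,\dots,T_n)$ is any
nonnegative random vector independent of them. This includes Gaussian spikes
on an arbitrary random set of positions. The noisy process $\bX^\sigma$ has a
law of the same form, with variances $T_i+\sigma^2$. The following proof is the
argument of \cite{ENT,EG}, together with the observation that the variances
need not be independent.

\begin{prop}
\label{prop:gauss}
Let $Y_i=\sqrt{S_i}\,G_i$ be conditionally Gaussian, with
$E\log(1+|\bY|)<\infty$ and all $S_i$ bounded below by a positive constant. Then
\eqref{eq:lieb} holds. Equality implies that $S_i=S_j$ almost surely whenever
$a_ia_j\neq0$.
\end{prop}
\begin{proof}
Put $S=\sum_ia_i^2S_i$, and let $q$ be the Lebesgue density of $\ba^T\bY$, which
has the law of $\sqrt S\,Z$. By H\"older's inequality,
\[
\varphi(y)=-\log q(\sqrt y)=-\log E\bigl[(2\pi S)^{-1/2}e^{-y/(2S)}\bigr]
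\]
is concave on $[0,\infty)$, and strictly so unless $S$ is constant. Hence
\[
H(\ba^T\bY)=E\varphi(SZ^2)\geq\sum_ia_i^2E\varphi(S_iZ^2)
=\sum_ia_i^2E[-\log q(Y_i)]\geq\sum_ia_i^2H(Y_i).
\]
If $S$ is not constant, equality in the first inequality gives the assertion.
If $S$ is constant, equality in the second makes each $Y_i$ with $a_i\neq0$
normal with variance $S$. Then $S_i=S$ by the uniqueness of Laplace transforms.
\end{proof}

\subsection{Marginal Entropies for Symmetric Amplitudes}
For a random variable $U$, put $\theta(U)=E\min(U^4,1)$.

\begin{thm}
\label{thm:epi}
There are absolute constants $t_0,c_0>0$ with the following property. Suppose
that each $X_i$ is symmetric, that $P(X_i\neq0)\leq t_0$ for all $i$, and that
almost surely at most one $X_i$ is nonzero. Then for every $\sigma>0$ and every
unit vector $\ba$,
\[
H(\ba^T\bX^\sigma)\geq\sum_{i=1}^na_i^2H(X_i^\sigma)
+c_0\sum_{i=1}^na_i^2(1-a_i^2)\,\theta(X_i/\sigma)^2.
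\]
\end{thm}

Elementary bounds will suffice when $\ba^T\bX$ is clearly visible above the
noise. The other case is delicate: for bounded $\bX$, the two sides agree
through order $\sigma^{-6}$ as $\sigma\to\infty$. There we pass to a dual
inequality, in the spirit of \cite{CC}, and differentiate it along the
Ornstein--Uhlenbeck semigroup, as in \cite{Gross}. This requires three lemmas.

Let $\F$ be the set of probability densities $f=e^L$ relative to $\gamma$ such
that $L\in C^2(\R)$ is even and convex, with $L'$ and $L''$ bounded. If $U$ is
bounded and symmetric, the density of $U+Z$ relative to $\gamma$ is
\[
f_U(x)=Ee^{Ux-U^2/2}.
\]
It belongs to $\F$, since the first two derivatives of $\log f_U$ are the mean
and variance of $U$ given $U+Z=x$. Direct computation gives
\begin{equation}
\label{eq:basic}
P_rf_U=f_{\sqrt r\,U},\qquad J(U)=\tfrac12EU^2-D(f_U\|1).
\end{equation}
For $0\leq b\leq1$, the function $g_b=1+b\eta$ is also a probability density.
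For $f=e^L\in\F$ we define
\begin{gather*}
d(f)=D(1\|f)=-\int L,\qquad \zeta(f)=\min_{0\leq b\leq1}D(g_b\|f),\\
\Delta(f)=\int f\,(L')^2-2\int(f-1)L.
\end{gather*}
Note that $0\leq\zeta(f)\leq d(f)$.

To second order in $f-1$, the inequality $\Delta(f)\geq0$ is the Poincar\'e
inequality for even functions, whose constant is twice as good as the general
one. This gain of a factor two does not carry over to the logarithmic Sobolev
inequality; see the example in \cite{AR}. The first lemma, proved in
Appendix~\ref{app}, is the nonlinear substitute that we need.

\begin{lem}
\label{lem:deficit}
There are absolute constants $d_1,C_1>0$ and $c_1\in(0,1]$ such that, if
$f\in\F$, $d(f)\leq d_1$, and $b$ attains the minimum defining $\zeta(f)$, then
\[
b\leq C_1\sqrt{d(f)}\qquad\text{and}\qquad
\Delta(f)\geq c_1\bigl(\zeta(f)-C_1b^4\bigr).
\]
\end{lem}

The second lemma uses sparsity to absorb the error $b^4$.

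\begin{lem}
\label{lem:sparse}
Let $U$ be bounded and symmetric with $P(U\neq0)\leq t$. Let $0\leq b\leq1$ and
$\rho=\rho(f_U,g_b)$. Then $\theta(U)\leq500\rho$ and $b^2\leq500(t+b)\rho$.
\end{lem}
\begin{proof}
For a bounded function $\varphi$, put $\Phi(u)=E\varphi(u+Z)$. Then
$\int\varphi f_U=E\Phi(U)$ and $\int\varphi g_b=\Phi(0)+b\Phi''(0)$, and these
differ by at most $2\rho\sup|\varphi|$. The functions
$\varphi_1(x)=\sqrt{4/3}\,e^{-x^2/6}$ and $\varphi_2(x)=\sqrt2\,e^{-x^2/2}$ give
$\Phi(u)=e^{-u^2/8}$ and $e^{-u^2/4}$, respectively. Let
$\psi(u)=1-e^{-u^2/8}$. Using $1-\varphi_1$ and $1-2\varphi_1+\varphi_2$, which
are bounded by $1$ and $3$, we obtain
\[
|E\psi(U)-b/4|\leq2\rho,\qquad E\psi(U)^2\leq6\rho.
\]
The first assertion follows from $\psi(u)\geq\min(u^2,1)/9$. If $\rho\geq b/16$,
then $b^2\leq16b\rho$. Otherwise $E\psi(U)\geq b/8$, and since $\psi(0)=0$, the
Cauchy--Schwarz inequality gives $b^2/64\leq tE\psi(U)^2\leq6t\rho$.
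\end{proof}

The third lemma is the dual inequality. In it, $f$ and $U$ are unrelated.

\begin{lem}
\label{lem:dual}
There are absolute constants $d_0,t_1,c_2>0$ with the following property. Let
$f=e^L\in\F$ satisfy $d(f)\leq d_0$, and let $U$ be bounded and symmetric with
$P(U\neq0)\leq t_1$. Then for $0<r\leq1$,
\[
\int(f_{\sqrt r\,U}-1)L\leq
r\bigl[D(f_U\|1)+d(f)-c_2(1-r)\theta(U)^2\bigr].
\]
\end{lem}
\begin{proof}
Let $b$ attain $\zeta(f)$, and put $\varepsilon=C_1b^4$ and
$\rho=\rho(f_U,g_b)$. We take $d_0\leq d_1/2$, so that $b\leq C_1\sqrt{d_0}$ by
Lemma~\ref{lem:deficit}. Lemma~\ref{lem:sparse} gives
$\varepsilon\leq500^2C_1(t_1+b)^2\rho^2$. We can therefore fix the absolute
constants $d_0$ and $t_1$ so small that
\begin{equation}
\label{eq:eps}
\varepsilon<d_1/2,\qquad\varepsilon\leq\rho^2/16.
\end{equation}

\emph{Step 1: a flow of densities.} For $0<r\leq1$ define
\[
L_r=\frac1rP_r\Bigl(L-\int L\Bigr),\qquad d(r)=\log\int e^{L_r},\qquad
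q_r=e^{L_r-d(r)}.
\]
Then $q_r\in\F$ and $q_1=f$. Since $\int L_r=0$, we have $d(q_r)=d(r)$.
Moreover, $\int\eta L_r=\int\eta L$, so for every $\beta\in[0,1]$,
\[
D(g_\beta\|q_r)=\int g_\beta\log g_\beta-\beta\int\eta L+d(r).
\]
Consequently the \emph{same} $b$ attains $\zeta(r):=\zeta(q_r)$ for all $r$, and
$\zeta(r)-d(r)$ is constant. By \eqref{eq:basic} and self-adjointness,
\[
\int(f_{\sqrt r\,U}-1)L=r\int f_UL_r
=r\bigl[D(f_U\|1)-D(f_U\|q_r)+d(r)\bigr].
\]
In view of $\theta(U)\leq500\rho$, it thus suffices to prove
\begin{equation}
\label{eq:goal}
\Gamma:=\zeta(1)-\zeta(r)+D(f_U\|q_r)\geq\frac{c_1}8(1-r)\rho^2.
\end{equation}

\emph{Step 2: a differential inequality.} Differentiation gives
$2r\,\partial_rL_r=xL_r'-L_r''-2L_r$, where primes on $L_r$ refer to $x$. Both
$L_r$ and $\partial_rL_r$ grow at most linearly in $x$, locally uniformly in
$r$. We may therefore differentiate under the integral and integrate by parts:
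\[
2r\,\zeta'(r)=2r\,d'(r)=\int q_r(L_r')^2-2\int q_rL_r=\Delta(q_r).
\]
We claim that $d(r)<d_1$ on $(0,1]$. Otherwise, let $r$ be the largest point
with $d(r)=d_1$. Then $r<1$ and $d'(r)\leq0$. But
$\zeta(r)\geq d(r)-d(1)\geq d_1/2>\varepsilon$, so Lemma~\ref{lem:deficit} gives
$\Delta(q_r)>0$, a contradiction. That lemma therefore applies to every $q_r$
and yields $2r\zeta'(r)\geq c_1(\zeta(r)-\varepsilon)$. Integrating,
\begin{equation}
\label{eq:gronwall}
\zeta(1)-\varepsilon\geq r^{-c_1/2}\bigl(\zeta(r)-\varepsilon\bigr).
\end{equation}

\emph{Step 3: two cases.} The triangle inequality through $q_r$ gives
\begin{equation}
\label{eq:triangle}
\rho^2\leq2D(f_U\|q_r)+2\zeta(r).
\end{equation}
Suppose that $\zeta(r)\geq2\varepsilon$. Since $r^{-c_1/2}-1\geq c_1(1-r)/2$,
\eqref{eq:gronwall} implies $\zeta(1)-\zeta(r)\geq c_1(1-r)\zeta(r)/4$, and
\eqref{eq:goal} follows from \eqref{eq:triangle}. If instead
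$\zeta(r)<2\varepsilon$, then $\zeta(r)\leq\rho^2/8$ by \eqref{eq:eps}. Using
$\zeta(1)\geq0$ and \eqref{eq:triangle}, we get
$\Gamma\geq\rho^2/2-2\zeta(r)\geq\rho^2/4$, which again implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epi}]
By scaling, assume $\sigma=1$. With $W=\ba^T\bX$ and $r_i=a_i^2$, we must show
\begin{equation}
\label{eq:J}
J(W)-\sum_ir_iJ(X_i)\geq c_0\sum_ir_i(1-r_i)\theta(X_i)^2.
\end{equation}
Put $t^{(i)}=P(X_i\neq0)$, and omit the indices for which $r_it^{(i)}=0$. We
take $t_0\leq\min(t_1,1/2)$, and first assume that $\bX$ is bounded. Because at
most one $X_i$ is nonzero,
$\varphi(W)-\varphi(0)=\sum_i(\varphi(a_iX_i)-\varphi(0))$ for every function
$\varphi$. It follows that $W$ is symmetric and
\begin{equation}
\label{eq:add}
f_W-1=\sum_i\bigl(f_{\sqrt{r_i}\,X_i}-1\bigr).
\end{equation}

\emph{Case 1: $d(f_W)\leq d_0$.} Apply Lemma~\ref{lem:dual} with $f=f_W$,
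$U=X_i$, and $r=r_i$, and sum over $i$. By \eqref{eq:add}, the left sides add up
to $D(f_W\|1)+d(f_W)$. As $\sum_ir_i\leq1$, we obtain
\[
D(f_W\|1)\leq\sum_ir_iD(f_{X_i}\|1)-c_2\sum_ir_i(1-r_i)\theta(X_i)^2.
\]
Since $EW^2=\sum_ir_iEX_i^2$, \eqref{eq:basic} turns this into \eqref{eq:J} with
the constant $c_2$.

\emph{Case 2: $d(f_W)>d_0$.} Since $f_W$ is smallest at the origin,
\[
Ee^{-W^2/2}=f_W(0)\leq e^{-d(f_W)}<e^{-d_0}.
\]
For any pair $(\xi,U)$ independent of $Z$, the chain rule gives
\begin{equation}
\label{eq:chain}
J(U)=I(\xi;U+Z)+I(U;U+Z\mid\xi).
\end{equation}
Let $V_i$ have the law of $X_i$ given $X_i\neq0$. Taking for $\xi$ the position
of the spike, and then the indicator of $X_i\neq0$, we get
\[
J(W)\geq\sum_it^{(i)}J(a_iV_i),\qquad J(X_i)\leq h(t_0)+t^{(i)}J(V_i).
\]
Also $J(V_i)\leq J(a_iV_i)+\frac12\log(1/r_i)$, because
$H(V_i+Z)\leq H(V_i+Z/|a_i|)$. Put $\tau=\sum_it^{(i)}r_i\leq t_0$. Jensen's
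inequality and $\sum_it^{(i)}\leq1$ give
$\sum_it^{(i)}r_i\log(1/r_i)\leq\tau\log(1/\tau)\leq h(t_0)$. Together these
bounds yield
\begin{equation}
\label{eq:crude}
J(W)-\sum_ir_iJ(X_i)\geq\sum_it^{(i)}(1-r_i)J(a_iV_i)-\tfrac32h(t_0).
\end{equation}
If $U=\pm u$ with equal probabilities, Pinsker's inequality gives
\[
J(U)\geq\tfrac12P(|Z|\leq|u|)^2\geq\tfrac12(1-e^{-u^2/2}),
\]
where the last step compares the Gaussian measures of a square and its
inscribed disk. By \eqref{eq:chain} with $\xi=|U|$, every symmetric $U$
satisfies $J(U)\geq\frac12E(1-e^{-U^2/2})$. The right side of \eqref{eq:crude}
is therefore at least
\[
\tfrac12\bigl(1-Ee^{-W^2/2}-\tau\bigr)-\tfrac32h(t_0)
\geq\tfrac12(1-e^{-d_0}-t_0)-\tfrac32h(t_0).
\]
We now fix $t_0$ so small that this is at least $(1-e^{-d_0})/4$. The sum on the
right of \eqref{eq:J} is at most $1$, so \eqref{eq:J} holds in both cases with
$c_0=\min\{c_2,(1-e^{-d_0})/4\}$.

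For unbounded $\bX$, let $\xi_M$ be the indicator of $\max_i|X_i|\leq M$. The
vector $\xi_M\bX$ has coordinates $X_i1_{\{|X_i|\leq M\}}$, so it satisfies the
hypotheses. Applying \eqref{eq:chain} with $\xi=\xi_M$ to both $W$ and $\xi_MW$
gives $J(\xi_MW)\leq J(W)+h(E\xi_M)$. As $M\to\infty$, we have $h(E\xi_M)\to0$
and $\theta(\xi_MX_i)\to\theta(X_i)$. Finally,
$\liminf J(\xi_MX_i)\geq J(X_i)$, since mutual information is lower
semicontinuous under weak convergence. Thus \eqref{eq:J} passes to the limit.
\end{proof}

From now on, $n_0=\lceil1/t_0\rceil$. Theorem~\ref{thm:epi} extends to several
spikes as follows.

\begin{cor}
\label{cor:multi}
Let $\bX$ be the $k$-spike process with a symmetric amplitude $V$, where $n=km$
for an integer $m\geq n_0$. For every $\sigma>0$ and every unit vector $\ba$,
\[
H(\ba^T\bX^\sigma)\geq H(X_1^\sigma)+\delta\Bigl(1-\sum_ia_i^4\Bigr),\qquad
\delta=c_0\,\frac{m-1}{n-1}\,\frac{\theta(V/\sigma)^2}{m^2}>0.
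\]
\end{cor}
\begin{proof}
Generate $\bX$ by choosing a uniformly random partition $\Pi$ of the positions
into $k$ blocks of size $m$, and then placing one spike uniformly in each block,
independently. Given $\Pi$, the blocks of $\bX^\sigma$ are independent, and
Theorem~\ref{thm:epi} applies to each. The conditional law of $X_i$ does not
depend on $\Pi$ or $i$, and $\theta(X_i/\sigma)=\theta(V/\sigma)/m=:\theta_*$.
For a block $K$ put $\lambda_K=\sum_{i\in K}a_i^2$. Apply \eqref{eq:lieb} to the
conditionally independent variables
$\lambda_K^{-1/2}\sum_{i\in K}a_iX_i^\sigma$, with weights $\sqrt{\lambda_K}$.
For each value $\pi$ of $\Pi$, this gives
\[
H(\ba^T\bX^\sigma\mid\Pi=\pi)\geq H(X_1^\sigma)+c_0\theta_*^2
\sum_{K\in\pi,\ \lambda_K>0}\frac1{\lambda_K}\sum_{i,j\in K,\ i\neq j}a_i^2a_j^2.
\]
We have $\lambda_K\leq1$, and two given positions share a block with
probability $(m-1)/(n-1)$. Averaging over $\pi$ completes the proof, since
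conditioning does not increase entropy.
\end{proof}

\subsection{The LSDB among $\OG$}
Part (a) of the next theorem, with $k=1$, proves Saito's conjecture at every
positive noise level.

\begin{thm}
\label{thm:O}
Let $\bX$ be the $k$-spike process with amplitude $V$. Suppose that either
\begin{itemize}
\item[(a)] $V$ is a centered Gaussian or a scale mixture of centered Gaussians,
and $1\leq k<n$; or
\item[(b)] $V$ is symmetric, and $n/k$ is an integer at least $n_0$.
\end{itemize}
Then for every $\sigma>0$, the standard basis is the unique LSDB among $\OG$. In
case (b), with $\delta$ as in Corollary~\ref{cor:multi},
\begin{equation}
\label{eq:gap}
\Cost_\sigma(B)-\Cost_\sigma(I_n)\geq\delta\Bigl(n-\sum_{i,j}b_{ij}^4\Bigr),
\qquad B\in\OG.
\end{equation}
\end{thm}
\begin{proof}
In case (a), $\bX$ is conditionally Gaussian. Since $k<n$, for all $i\neq j$ we
have $T_i>0=T_j$ with positive probability. Proposition~\ref{prop:gauss} then
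shows that $H(\ba^T\bX^\sigma)>H(X_1^\sigma)$ for every unit vector $\ba$ other
than the $\pm\be_i$. In case (b), Corollary~\ref{cor:multi} gives the same
conclusion with a remainder. Summing over the rows of $B^{-1}=B^T$ proves the
theorem.
\end{proof}

For the generalized spike process, the kurtosis cost of $B\in\OG$ exceeds that
of $I_n$ by $(3/n)(n-\sum b_{ij}^4)$. Thus for $n\geq n_0$, \eqref{eq:gap} bounds
the excess of the true statistical dependence from below by a multiple of the
excess kurtosis cost.

\subsection{The LSDB among $\SL$}
In this larger dictionary, where the generalized spike process has no KMB, the
LSDB is unchanged.

\begin{thm}
\label{thm:SL}
Let $\sigma>0$.
\begin{itemize}
\item[(i)] In both cases of Theorem~\ref{thm:O}, the LSDB among $\SL$ exists,
is unique, and is the standard basis.
\item[(ii)] For every conditionally Gaussian $\bX$, the standard basis is an
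LSDB among $\SL$. It is the only one if and only if none of the ratios
$(T_i+\sigma^2)/(T_j+\sigma^2)$, $i\neq j$, is almost surely constant.
\end{itemize}
\end{thm}
\begin{proof}
We use the reduction by Hadamard's inequality that is familiar from independent
component analysis. Put $\Lambda=\operatorname{diag}(e^{H(X_i^\sigma)})$ and
$\bY=\Lambda^{-1}\bX^\sigma$, so that $H(Y_i)=0$ for all $i$. Then
\begin{equation}
\label{eq:row}
H(\ba^T\bY)\geq\log|\ba|\qquad\text{for all }\ba\neq0.
\end{equation}
For conditionally Gaussian $\bX$, this is Proposition~\ref{prop:gauss} applied
to $\bY$. In case (b) it is Corollary~\ref{cor:multi}, because $\Lambda$ is then
a scalar matrix. Let $\ba_1^T,\dots,\ba_n^T$ be the rows of $B^{-1}\Lambda$. By
\eqref{eq:row} and Hadamard's inequality,
\[
\Cost_\sigma(B)=\sum_jH(\ba_j^T\bY)\geq\sum_j\log|\ba_j|
\geq\log|\det(B^{-1}\Lambda)|=\Cost_\sigma(I_n).
\]
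In case (b), and also under the condition in (ii), equality in \eqref{eq:row}
forces $\ba$ to have just one nonzero entry. Every minimizer is then the
standard basis. Case (a) satisfies the condition in (ii), since each ratio takes
values on both sides of $1$ with positive probability.

Conversely, suppose that the ratio for some pair $i\neq j$ is constant. As
$H(Y_i)=H(Y_j)$, the variables $Y_i$ and $Y_j$ then have the same conditional
variance. A rotation $R$ by $\pi/4$ in their plane preserves the law of $\bY$,
so $B=\Lambda R\Lambda^{-1}$ is a minimizer other than the standard basis.
\end{proof}

Part (ii) covers the multiple spike process proposed in the discussion of
\cite{Saito}, in which the positions are drawn independently, when the
amplitudes are independent and standard normal. There $T_i$ is the number of
spikes at position $i$, and the standard basis is the unique LSDB for any fixed
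positive number of spikes.

\subsection{Low Dimensions and Asymmetric Amplitudes}
Neither the lower bound on the dimension nor the symmetry can be dropped from
case (b).

\begin{prop}
\label{prop:counter}
Let $k=1$.
\begin{itemize}
\item[(i)] If $V=\pm1$ with equal probabilities and $\sigma$ is small, the
standard basis is not an LSDB among $\SL$ for $n=2,3,4$, nor among $\OG$ for
$n=2,4$.
\item[(ii)] If $n\geq2$, $V$ is bounded, $EV\neq0$, and $\sigma$ is large, the
standard basis is not an LSDB among $\OG$.
\end{itemize}
\end{prop}
\begin{proof}
(i) If $U$ takes finitely many values, $J(U/\sigma)$ tends to its discrete
entropy as $\sigma\to0$. For $n=2,3,4$, choose a matrix $A$ with entries $\pm1$
and $|\det A|=2,4,16$, respectively, and let $B^{-1}=|\det A|^{-1/n}A$. For
$n=2,4$ this matrix is orthogonal. Then
\[
e^{\Cost_\sigma(B)-nH(\sigma Z)}\to\frac{2^nn^{n/2}}{|\det A|},\qquad
e^{\Cost_\sigma(I_n)-nH(\sigma Z)}\to\frac{2n^n}{(n-1)^{n-1}}.
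\]
The three comparisons are $4<8$, $6\sqrt3<27/2$, and $16<512/27$.

(ii) For bounded $U$ of variance $v$, we have
$J(U/\sigma)=v/(2\sigma^2)-v^2/(4\sigma^4)+O(\sigma^{-6})$ as
$\sigma\to\infty$ \cite{GWSV}. For $B\in\OG$, the $j$th coordinate of $B^T\bX$
has variance $v_j=EV^2/n-(EV)^2(\sum_ib_{ij})^2/n^2$, and $\sum_jv_j$ does not
depend on $B$. The $v_j$ are all equal for $I_n$, but not for a basis containing
$(1,\dots,1)^T/\sqrt n$. The latter has a strictly larger $\sum_jv_j^2$, and
hence a smaller cost for large $\sigma$.
\end{proof}

\section{Discussion}
\label{sec:disc}
The nonexistence of the KMB among $\SL$ was taken in \cite{Saito} as a sign that
the independence criterion is more sensitive to orthonormality than the
sparsity criterion is. For the noisy generalized spike process,
Theorem~\ref{thm:SL} shows that this sensitivity comes from the fourth-cumulant
approximation. The diagonal matrices that send the kurtosis cost to $-\infty$
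leave \eqref{eq:cost} unchanged. For one symmetric spike in high dimension, the
LSDB at any noise level is the basis that best sparsifies the underlying
signal, in both dictionaries.

Two questions remain. First, our constant $n_0$ is effective but very large,
and we have not determined its best value. Proposition~\ref{prop:counter} shows
that it is at least $5$, which is also the threshold found in \cite{BS} for the
noiseless constant spike. Is $n\geq5$ enough for every symmetric amplitude?
Second, for amplitudes other than Gaussian scale mixtures we require that $k$
divide $n$. This keeps the marginal laws fixed in the proof of
Corollary~\ref{cor:multi}. We expect that a small ratio $k/n$ suffices, but we
have not proved it.

\appendix
\section{Proof of Lemma~\ref{lem:deficit}}
\label{app}
\begin{proof}
Here $c$ and $C$ denote positive absolute constants that may change from line
to line. None of them depends on $d_1$, which we decrease finitely many times.
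Write $d,\zeta,\Delta$ for the values at $f=e^L$, and put
\[
w=\sqrt f-1,\qquad s=\|w\|\leq\sqrt d.
\]
If $s=0$, then $f=1$ and $b=0$, so assume $s>0$.

\emph{Step 1: comparison of $D$ and $\rho$.} We have $d=\int(e^L-1-L)$, and $L$
is nondecreasing in $|x|$. For $x_0\in\{1,2\}$, the integrand is at least its
value at $x_0$ on one of the sets $\{|x|\leq x_0\}$ and $\{|x|\geq x_0\}$. Hence
$L(1)$ and $L(2)$ tend to zero with $d$, uniformly over $\F$. By convexity,
$L\geq L(0)\geq2L(1)-L(2)$. For small $d_1$ we therefore have $f\geq9/16$, that
is, $w\geq-1/4$.

For $g=g_y$ with $0\leq y\leq1$, write $D(g\|f)=\int[g\log(g/f)-g+f]$. Where
$g\leq4f$, the integrand is at most $C(\sqrt g-\sqrt f)^2$. Where $g>4f$, we
have $y\eta>1$, and the integrand is at most $g^2/f\leq2g^2\leq8(y\eta)^4$. Thus
\begin{equation}
\label{eq:KLH}
D(g_y\|f)\leq C\bigl(\rho(g_y,f)^2+y^4\bigr).
\end{equation}

\emph{Step 2: the large values of $w$.} With $Q(w)=(2w+w^2)\log(1+w)$,
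\[
\Delta/4=\|w'\|^2-\int Q(w).
\]
Split $w=u+v$, where $u=\min(w,1/4)$ and $v=(w-1/4)_+$. Then $|u|\leq1/4$,
$\|u\|\leq s$, $\|v\|\leq s$, and $\|w'\|^2=\|u'\|^2+\|v'\|^2$. The power series
of $Q$ gives
\[
Q(u)=2u^2+\sum_{j\geq4}(-1)^j\frac{j-3}{(j-1)(j-2)}u^j\leq2u^2+u^4,
\]
since the coefficients in the sum are at most $1/6$ in absolute value. Next,
there is an absolute constant $C_*$ such that, for all $y>0$,
\[
Q(\tfrac14+y)-Q(\tfrac14)+y^2\leq y^2\log y+C_*(y+y^2).
\]
For $y\leq1$ this follows from the smoothness of $Q$ and $y^2\log y\geq-y$. For
$y\geq1$ it follows from
$Q(\frac14+y)\leq(y^2+\frac52y+\frac9{16})(1+\log y)$. Choose $d_1$ so small
that $\log(1/s)\geq C_*+64C_*^2$. As $C_*y\leq64C_*^2y^2+1/256$, the right side
above is at most $y^2\log(y/s)+1/256$. Since $u^4=1/256$ wherever $v>0$, we
obtain the pointwise bound
\[
Q(w)\leq2u^2+2u^4-v^2+v^2\log(v/s).
\]
By \eqref{eq:lsi} and $\|v\|\leq s$, the last term has integral at most
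$\|v'\|^2$. Hence
\begin{equation}
\label{eq:split}
\Delta/4\geq\|u'\|^2-2\|u\|^2-2\int u^4+\|v\|^2.
\end{equation}

\emph{Step 3: the small values of $w$.} Since $u$ is even, we can write
$u=\alpha+\beta\eta+z$, where the Hermite expansion of $z$ contains only degrees
at least $4$. Then
\[
\|u\|^2=\alpha^2+2\beta^2+\|z\|^2,\qquad\|u'\|^2\geq4\beta^2+4\|z\|^2.
\]
Both $u$ and $\eta$ are nondecreasing in $|x|$, so they are nonnegatively
correlated. Thus $0\leq\beta\leq s$, and we may assume $s\leq1/2$. From
$\int(1+w)^2=1$ we get $\int w=-s^2/2$. Together with $0\leq v\leq w^2$, this
gives $|\alpha|\leq3s^2/2$.

At each point, either $|z|\geq|u|/2$, in which case $u^4\leq u^2/16\leq z^2/4$,
or $|\alpha+\beta\eta|\geq|u|/2$. Therefore
\[
\int u^4\leq\tfrac14\|z\|^2+16\int(\alpha+\beta\eta)^4\leq\tfrac14\|z\|^2+Cs^4.
\]
Substituting in \eqref{eq:split}, and using $w-\beta\eta=\alpha+z+v$, we find
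\[
\Delta/4\geq\tfrac32\|z\|^2+\|v\|^2-Cs^4\geq\tfrac13\|w-\beta\eta\|^2-Cs^4.
\]
The inequality $|\sqrt{1+y}-1-y/2|\leq y^2/2$, valid for $y\geq-1$, shows that
$\rho(g_{2\beta},f)\leq\|w-\beta\eta\|+Cs^2$. By \eqref{eq:KLH},
$\zeta\leq D(g_{2\beta}\|f)\leq C(\|w-\beta\eta\|^2+s^4)$. It follows that
\begin{equation}
\label{eq:almost}
\Delta\geq c\,\zeta-Cs^4.
\end{equation}

\emph{Step 4: replacing $s$ by $b$.} The minimizer $b$ satisfies
$\rho(g_b,f)\leq\sqrt\zeta\leq\sqrt d$. From
\[
\frac{b|\eta(x)|}{2+|x|}\leq|\sqrt{g_b(x)}-1|\leq b|\eta(x)|
\]
we get $cb\leq\rho(g_b,1)\leq\sqrt2\,b$. The triangle inequality now gives
$cb\leq2\sqrt d$, which is the first assertion. It also gives
$s\leq\sqrt\zeta+\sqrt2\,b$, and hence $s^4\leq8d_1\zeta+32b^4$. Inserting this
in \eqref{eq:almost} and decreasing $d_1$ once more proves the second assertion.
\end{proof}

\end{document}
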